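# AN ELLIPSOIDAL PROJECTION METHOD WITH A POLYHEDRON-INDEPENDENT RATE FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an ellipsoidal projection method for strongly monotone Lipschitz variational inequalities over a polyhedron $\{x \mid Ax\le b\}$ with nonempty interior. If $\lambda\in[1/2,1)$ is a contraction constant of $I-\gamma f$, the method converges R-linearly with any prescribed factor $\rho\in(\lambda,1)$. Each iteration evaluates $f$ once, at a feasible point, and all but boundedly many iterations solve just two linear systems. The bound on the number of exceptions is explicit and depends only on $A$, $\lambda$ and $\rho$. For condition number $\kappa$, an extrapolated version reaches accuracy $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ linear systems plus a number independent of $\varepsilon$. No differentiability, nondegeneracy or strict complementarity is assumed.

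## 1. Introduction

Let $K=\{x\in R^n \mid Ax\le b\}$, where $A\in R^{m\times n}$ has no zero row, and let $f:K\to R^n$. The variational inequality $VI(K,f)$ asks for a point $x^*\in K$ with
$$f(x^*)^T(x-x^*)\ge 0\qquad\forall x\in K.$$
We assume throughout that $\mathrm{int}(K)\neq\emptyset$ and that, for some $0<\sigma\le L$ and all $x,x'\in K$,
$$(1)\qquad (f(x)-f(x'))^T(x-x')\ge\sigma\|x-x'\|^2,\qquad \|f(x)-f(x')\|\le L\|x-x'\|.$$
There is then exactly one solution. We write $\kappa=L/\sigma$. Norms are Euclidean; a $G$-norm reduces to this case by a change of variables.

The projection method $x^{k+1}=P_K(x^k-\gamma f(x^k))$ inherits any contraction constant $\lambda$ of $I-\gamma f$, whatever the set $K$ (see Dafermos [4]). With operator extrapolation, $O(\kappa\log(1/\varepsilon))$ projections give accuracy $\varepsilon$ (Kotsalis, Lan and Li [8]; see also Malitsky and Tam [9]). Each projection, however, is a quadratic program.

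Baek and Ahn [2] proposed to project instead onto an inscribed ellipsoid centered at $x^k$. Let $Q_k=A^T\mathrm{diag}(b-Ax^k)^{-2}A$. Their method takes $x^{k+1}=x^k-\gamma f(x^k)$ if this point is interior, and otherwise
$$(2)\qquad x^{k+1}=x^k-\gamma(I+\mu_kQ_k)^{-1}f(x^k),\qquad \mu_k=\gamma\sqrt{f(x^k)^TQ_k^{-1}f(x^k)}.$$
They assume that $K$ is bounded and that $\nabla f$ is continuous and positive definite on $K$, which implies (1). Their main result asserts that (2) keeps the linear convergence of the projection method when $\gamma$ is small. The proof treats the number $\delta$ of their Lemma 1 as fixed, although it depends on $k$ and $\gamma$. Section 5 shows that the asserted rate fails even for a symmetric affine $f$.

There are other ways to avoid exact projections, each with a cost.

- The relaxed projections of Fukushima [6] give up feasibility.
- The interior methods of Auslender and Teboulle [1] and of Yang, Jordan and Chavdarova [17] involve nonlinear subproblems when $K$ is a general polyhedron.
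- Computing the projections by path following (Nesterov and Nemirovskii [12]) multiplies the number of linear systems by $\sqrt m$, up to logarithms.
- Active constraints can be identified even in degenerate problems (Facchinei, Fischer and Kanzow [5]), but only in a neighborhood whose size depends on $b$ and $f$.

We show that two changes to the ellipsoidal method recover any rate $\rho\in(\lambda,1)$, for $\lambda\ge1/2$, under (1) alone. First, the ellipsoid is placed by geometric extrapolation of the two preceding slack vectors. Second, each projection is followed by a short step toward the boundary. An iteration in which the extrapolation fails needs extra work, but the number of such iterations in the whole infinite run is bounded in terms of $A$, $\lambda$ and $\rho$.

With operator extrapolation, reducing the initial error bound by a factor $\varepsilon\le1/2$ takes
$$O\!\left(\kappa\log\frac{m\kappa}{\varepsilon}\right)+O\!\left(\kappa\,m^{3/2}n\log^2((m+n)\chi\kappa)\right)$$
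linear systems, apart from a start-up cost independent of $\varepsilon$. Here $\chi$ is a condition number of $A$. We know of no earlier bound for feasible methods under (1) in which the coefficient of $\log(1/\varepsilon)$ is free of $K$ and the remainder, after start-up, depends only on $A$ and $\kappa$.

Several ingredients come from earlier work. Choosing the multiplier of the ellipsoid before its radius is the idea of [2]. The linear system of Section 2 and its analysis in logarithmic variables are essentially those of Permenter [13]. Gatmiry and Mhammedi [7] replace projections by barrier Newton steps in online optimization. For linear programs, Vavasis and Ye [16] showed that the central path is nearly straight outside a few intervals whose lengths are controlled by $A$ (see also [3], [11]). Lemmas 3 and 4 adapt this principle to the projection problem. The three growth orders that appear there are familiar from degenerate complementarity problems (see Mizuno [10]).

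## 2. Ellipsoidal projection with a free center

Let $s(x)=b-Ax$, and let $e$ be the vector of ones. Products, quotients and elementary functions of vectors are taken componentwise. For a positive vector $p\in R^m$ put
$$P=\mathrm{diag}(p),\qquad Q=A^TP^{-2}A,\qquad E(p,r)=\{x \mid \|s(x)/p-e\|\le r\}.$$
If $r<1$, then $E(p,r)\subset \mathrm{int}(K)$. The choice $p=s(x^k)$ gives the ellipsoid of [2], but we do not require $p$ to be a slack vector.

Given a target $q\in R^n$ and a scale $\nu>0$, let $z$ minimize $\|x-q\|^2+\nu^2\|s(x)/p-2e\|^2$ over $R^n$. Thus
$$(3)\qquad (I+\nu^2Q)z=q+\nu^2A^TP^{-2}(b-2p).$$
Set $d=s(z)/p-e$, $r=\|d\|$ and $y=\nu^2(e-d)/p$. Then
$$(4)\qquad z+A^Ty=q,\qquad s(z)\,y=\nu^2(e-d^2).$$
Completing the square shows that $z$ is the projection of $q-\nu^2A^TP^{-1}e$ onto $E(p,r)$. We call (3) the *ellipsoidal projection* $(q,\nu,p)$ and say that it is *accepted* if $r\le1/10$. In that case $s(z)>0$ and $y>0$.

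For comparison, let $\bar z(q,\nu)$ minimize $\frac12\|x-q\|^2-\nu^2\sum_i\log s_i(x)$, and let $\bar s(q,\nu)$ be its slack vector. By the implicit function theorem these depend smoothly on $(q,\nu)$. The projection $(q,\nu,\bar s)$ returns $\bar z$, with $d=0$ and multiplier $\bar y=\nu^2/\bar s$.

**Proposition 1**

(a) *If $\|\log p-\log\bar s(q,\nu)\|\le0.09$, then the projection $(q,\nu,p)$ is accepted.*

(b) *An accepted projection satisfies $\|\log s(z)-\log\bar s(q,\nu)\|\le1/50$.*

(c) *For all targets and scales,*
$$\|\log\bar s(q',\nu)-\log\bar s(q,\nu)\|\le\frac{\|q'-q\|}{2\nu},\qquad \|\log\bar s(q,\nu')-\log\bar s(q,\nu)\|\le2\sqrt m\,\Big|\log\frac{\nu'}{\nu}\Big|.$$

**Proof:** Suppose that $z+A^Ty=q$ and $z'+A^Ty'=q'$, and let $s,s'$ be the slack vectors of $z,z'$. Then
$$(5)\qquad -(y'-y)^T(s'-s)=(q'-q-(z'-z))^T(z'-z)\le\tfrac14\|q'-q\|^2 .$$

(a) Let $v=\log(\bar s/p)$. Applying (5) to $z$ and $\bar z$ gives
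$$0\le(e-d-\exp(-v))^T(e+d-\exp v)=\|\cosh v-e\|^2-\|d-\sinh v\|^2 .$$
By the power series of $\sinh$ and $\cosh$,
$$r\le\|\sinh v\|+\|\cosh v-e\|\le\exp\|v\|-1<1/10 .$$

(b) For positive scalars,
$$-(y'-y)(s'-s)=(\sqrt{ys'}-\sqrt{y's})^2-(\sqrt{y's'}-\sqrt{ys})^2 .$$
Also $(a-a')^2\ge aa'\log^2(a/a')$ for $a,a'>0$. When all slacks and multipliers are positive, (5) therefore gives
$$(6)\qquad \sum_i\sqrt{s_iy_is_i'y_i'}\,\Big(\frac12\log\frac{y_is_i'}{y_i's_i}\Big)^2\le\tfrac14\|q'-q\|^2+\|\sqrt{s'y'}-\sqrt{sy}\|^2 .$$
Let $\omega=\sqrt{e-d^2}$. For $\bar z$ and $z$, (6) yields $0.99\,\|\log(s(z)/(\omega\bar s))\|^2\le\|e-\omega\|^2$. Both $\|e-\omega\|$ and $\|\log\omega\|$ are at most $0.6r^2$. Hence $\|\log(s(z)/\bar s)\|\le2r^2\le1/50$.

(c) For $\bar s=\bar s(q,\nu)$ and $\bar s'=\bar s(q',\nu')$, (6) reads
$$\nu\nu'\,\|\log(\bar s'/\nu')-\log(\bar s/\nu)\|^2\le\tfrac14\|q'-q\|^2+m(\nu'-\nu)^2 .$$
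Taking $\nu'=\nu$ gives the first bound. Taking $q'=q$ and $\nu'\to\nu$ shows that the derivative of $\log(\bar s/\nu)$ with respect to $\log\nu$ has norm at most $\sqrt m$. This gives the second bound. ■

Proposition 1 lets us pass from an accepted projection with data $(q,\nu)$ to one with any other data $(q',\nu')$. Let $\hat\nu=\max\{\nu,\nu',\|q'-q\|\}$ and proceed as follows.

1. Raise the scale to $\hat\nu$, changing its logarithm by at most $1/(30\sqrt m)$ at a time.
2. Move the target to $q'$ in eight equal parts.
3. Lower the scale to $\nu'$, with the same restriction as in 1.

After each change, solve (3) with $p$ equal to the latest slack vector. Since $1/50+1/15<0.09$, each of these projections is accepted. We call this procedure *restoration*. It solves
$$(7)\qquad O\big(1+\sqrt m\log(\hat\nu/\min\{\nu,\nu'\})\big)$$
linear systems.

## 3. A scheme for variational inequalities

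The targets are
$$(8)\qquad q^{k+1}=x^k-\gamma f(x^k)-\gamma\beta\,(f(x^k)-f(x^{k-1})),\qquad x^{-1}=x^0,$$
with parameters given by one of two rules.

- **Plain rule.** Take $\beta=0$, and take $\gamma>0$ and $\lambda\in[1/2,1)$ such that $I-\gamma f$ is $\lambda$-Lipschitz on $K$. Such a $\lambda$ exists whenever $\gamma<2\sigma/L^2$.
- **Extrapolated rule.** Take $\gamma=1/(4L)$ and $\beta=\lambda^2=1/(1+2\gamma\sigma)$.

Choose any $\rho\in(\lambda,1)$ and put
$$\tau=\max\Big\{\frac1{1-\rho},\ \frac1{1-\lambda/\rho}\Big\},\qquad R=16\tau\sqrt m,\qquad M=R^7 .$$
Then $\tau\ge2$ and $R\ge32\sqrt m$.

Let $x^0\in\mathrm{int}(K)$, and let $\Delta_0$ be its distance from the boundary of $K$. We may assume $f(x^0)\ne0$, since otherwise $x^0=x^*$. Put
$$\nu_0=\|f(x^0)\|/\sigma,\qquad \nu_k=\rho^k\nu_0 .$$
Since $\sigma\|x^0-x^*\|^2\le f(x^0)^T(x^0-x^*)$, we have $\|x^0-x^*\|\le\nu_0$.

The method starts with the projection $(x^0,\nu,s(x^0))$, where $\nu=\min\{\nu_0,\Delta_0/(10m)\}$. Comparing the values of its objective at $z$ and $x^0$ gives $\|z-x^0\|\le\sqrt m\,\nu$. Hence $r\le m\nu/\Delta_0\le1/10$, and this projection is accepted. Iteration $k=1,2,\dots$ is as follows.

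**Step 1.** Compute $q^k$ from (8).

**Step 2.** If $k\ge3$, try the projection $(q^k,\nu_k,p)$ with
$$(9)\qquad p=s(z^{k-1})^2/s(z^{k-2}).$$
If it is not accepted, or if $k\le2$, call the iteration *exceptional* and apply restoration from the last accepted projection to $(q^k,\nu_k)$. Let $z^k$, $P$ and $Q$ belong to the accepted projection with data $(q^k,\nu_k)$.

**Step 3.** Solve
$$(10)\qquad (I+M^2\nu_k^2Q)\,h=M^2\nu_k^2A^TP^{-2}s(z^k).$$
Set $x^k=z^k+th$, where $t$ is the largest number in $[0,1]$ with $z^k+th\in K$ and $t\|h\|\le\sqrt m\,\nu_k$.

The number $t$ comes from a ratio test. A non-exceptional iteration therefore solves only the systems (3) and (10), both built from the same matrix $Q$.

Step 3 is needed because a constraint that is active with zero multiplier keeps $z^k$ at a distance of order $\nu_k$ from $x^*$. A merely Lipschitz $f$ may behave irregularly at that distance, which could spoil the prediction (9) at every scale. Step 3 removes most of this displacement before $f$ is evaluated.

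## 4. Convergence properties

Let $s^*=s(x^*)$ and $q^*=x^*-\gamma f(x^*)$. By the Kuhn–Tucker conditions and Carathéodory's theorem, there is $y^*\ge0$ with at most $n$ positive entries such that
$$x^*+A^Ty^*=q^*,\qquad s^{*T}y^*=0 .$$
For an accepted projection $(q,\nu,p)$, write $u=z-x^*$ and $w=A^T(y-y^*)$. By (4),
$$(11)\qquad u+w=q-q^*,\qquad u^Tw=y^Ts^*+s(z)^Ty^*-y^Ts(z)\ge-m\nu^2 .$$
If $\|q-q^*\|\le R\nu$, it follows that $\|u\|^2+\|w\|^2+2y^Ts^*+2s(z)^Ty^*\le2R^2\nu^2$. Since $|d_i|\le1/10$, this gives
$$(12)\qquad \|u\|,\|w\|\le2R\nu,\qquad s_i^*/p_i\le2R^2,\qquad p_iy_i^*/\nu^2\le2R^2 .$$

We measure the quality of iteration $k$ by
$$\delta_k=(q^k-q^*-(x^k-x^*))^T(x^k-x^*).$$
An exact projection onto $K$ would give $\delta_k\ge0$. The first lemma is the usual estimate for the two rules (compare [8]), with this term retained.

**Lemma 1** *There are numbers $\Phi_k\ge0$ with $\Phi_0\le2\nu_0^2$ such that, for $k\ge0$,*
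$$\|x^k-x^*\|\le2\sqrt{\Phi_k},\qquad \|q^{k+1}-q^*\|\le2\sqrt{\Phi_k},\qquad \Phi_{k+1}\le\lambda^2\Phi_k-2\delta_{k+1}.$$

**Proof:** Let $a_k=x^k-x^*$. Under the plain rule take $\Phi_k=\|a_k\|^2$. The claims follow from $\|q^{k+1}-q^*\|\le\lambda\|a_k\|$ and $2\delta_{k+1}\le\|q^{k+1}-q^*\|^2-\|a_{k+1}\|^2$.

Under the extrapolated rule let $g_k=f(x^k)-f(x^*)$, $\tilde a_k=a_k-a_{k-1}$ and $\tilde g_k=g_k-g_{k-1}$. Take
$$\Phi_k=(1+2\gamma\sigma)\|a_k\|^2-2\gamma\tilde g_k^Ta_k+\tfrac14\|\tilde a_k\|^2 .$$
Then $\Phi_0\le\frac32\nu_0^2$. As $\gamma\|\tilde g_k\|\le\frac14\|\tilde a_k\|$, we have $\Phi_k\ge\frac34\|a_k\|^2$ and $\Phi_k\ge\frac3{16}\|\tilde a_k\|^2$. Using $g_k^Ta_k\ge0$, we get
$$\|q^{k+1}-q^*\|=\|a_k-\gamma g_k-\gamma\beta\tilde g_k\|\le\sqrt{17/16}\,\|a_k\|+\tfrac14\|\tilde a_k\|\le2\sqrt{\Phi_k}.$$
Finally,
$$\begin{aligned}2\delta_{k+1}={}&\|a_k\|^2-\|a_{k+1}\|^2-\|\tilde a_{k+1}\|^2-2\gamma g_{k+1}^Ta_{k+1}\\&+2\gamma\tilde g_{k+1}^Ta_{k+1}-2\gamma\beta\tilde g_k^Ta_k-2\gamma\beta\tilde g_k^T\tilde a_{k+1}.\end{aligned}$$
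The last term is at most $\frac\beta4\|\tilde a_k\|^2+\frac14\|\tilde a_{k+1}\|^2$, and $g_{k+1}^Ta_{k+1}\ge\sigma\|a_{k+1}\|^2$. Hence $2\delta_{k+1}\le\beta\Phi_k-\Phi_{k+1}$. ■

**Lemma 2** *For all $k\ge0$ we have $\sqrt{\Phi_k}\le R\nu_k/4$. Consequently $\|x^k-x^*\|\le R\nu_k/2$ and $\|q^{k+1}-q^*\|\le R\nu_{k+1}$.*

**Proof:** In iteration $k$ we have $x^k-x^*=u+th$, so
$$(13)\qquad \delta_k=(w-th)^T(u+th)=u^Tw+th^T(w-u)-t^2\|h\|^2 .$$
By (11), $\|w-u\|^2\le\|q^k-q^*\|^2+4m\nu_k^2$. Since $t\|h\|\le\sqrt m\,\nu_k$, we obtain
$$\delta_k\ge-4m\nu_k^2-\sqrt m\,\nu_k\|q^k-q^*\| .$$
Lemma 1 and $\lambda\ge1/2$ now give
$$\Phi_k\le\lambda^2\Phi_{k-1}+4\sqrt m\,\nu_k\sqrt{\Phi_{k-1}}+8m\nu_k^2\le(\lambda\sqrt{\Phi_{k-1}}+4\sqrt m\,\nu_k)^2 .$$
Thus $\sqrt{\Phi_k}/\nu_k\le(1-1/\tau)\sqrt{\Phi_{k-1}}/\nu_{k-1}+4\sqrt m$. By induction, $\sqrt{\Phi_k}/\nu_k\le4\tau\sqrt m=R/4$. The other claims follow from Lemma 1 and $\rho\ge1/2$. ■

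It remains to count the exceptional iterations. Let
$$\bar A=\begin{pmatrix}-A\\ I\end{pmatrix},\qquad \chi=\sup_W\|\bar A(\bar A^TW\bar A)^{-1}\bar A^TW\|,$$
where $W$ ranges over the positive diagonal matrices. It is known that $1\le\chi\le\max_B\|\bar A\bar A_B^{-1}\|$, where $\bar A_B$ ranges over the nonsingular $n\times n$ submatrices of $\bar A$ (see [14], [15], [16]). By Cramer's rule, $\chi\le(m+n)\Delta$ if $A$ is integral with subdeterminants at most $\Delta$ in absolute value. The method itself does not use $\chi$.

Put
$$\eta=\frac1{(m+n)M^2},\qquad \Gamma=4(m+n)\chi R^8,\qquad D=\log M+2\log(\Gamma/\eta).$$
Then $D=O(\log((m+n)\chi\tau))$. The positive numbers among
$$s_i^*,\qquad y_j^*,\qquad \sqrt{s_i^*y_j^*}\qquad(1\le i,j\le m)$$
will be called *critical*. There are at most $mn+m+n$ of them. A scale $\nu$ is *regular* if $|\log(\nu/c)|\ge D$ for every critical number $c$.

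Consider an accepted projection $(q,\nu,p)$ and a number $N\in\{1,M\}$. Let $\Pi$ be the orthogonal projector of $R^{m+n}$ onto
$$U=\{(-P^{-1}A\zeta,\ \zeta/(N\nu)) \mid \zeta\in R^n\},$$
and let $\Pi'=I-\Pi$. Define
$$\alpha=(s^*/p,\,0),\quad \alpha'=(py^*/\nu^2,\,0),\quad \xi=(0,\,u/(N\nu)),\quad \xi'=(0,\,Nw/\nu).$$
From $s(z)-s^*=-Au$ and $w=A^T(y-y^*)$ we get
$$(14)\qquad (e+d,0)-\alpha+\xi\in U,\qquad (e-d,0)-\alpha'+\xi'\in U^\perp .$$

**Lemma 3** *Suppose that $\nu$ is regular and $\|q-q^*\|\le R\nu$. For each index $l$, at least two of the numbers*
$$|(\Pi'\alpha)_l|,\qquad |(\Pi\alpha')_l|,\qquad |(\Pi'\xi)_l|+|(\Pi\xi')_l|$$
*are at most $\eta$. For $l>m$, the first two are at most $\eta$.*

**Proof:** Let $\pi=(p,N\nu,\dots,N\nu)\in R^{m+n}$. The matrix $\mathrm{diag}(\pi)\,\Pi\,\mathrm{diag}(\pi)^{-1}$ is the one in the definition of $\chi$, with $W=\mathrm{diag}(\pi)^{-2}$. Hence $|\Pi_{li}|\le\chi\pi_i/\pi_l$. Since $\Pi$ is symmetric and its diagonal entries lie in $[0,1]$,
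$$|\Pi_{li}|,\ |\Pi'_{li}|\le\chi\exp(-|\log\pi_l-\log\pi_i|).$$

Consider the three sets
$$S_1=\{\log s_i^* \mid s_i^*>0\},\qquad S_2=\{\log(\nu^2/y_j^*) \mid y_j^*>0\},\qquad S_3=\{\log(N\nu)\}.$$
Any $a\in(0,2R^2]$ satisfies $a\le4R^4\exp(-|\log a|)$. By (12), the nonzero entries of $\alpha$ and $\alpha'$ therefore satisfy
$$\alpha_i\le4R^4\exp(-|\log p_i-\log s_i^*|),\qquad \alpha_j'\le4R^4\exp(-|\log p_j-\log(\nu^2/y_j^*)|).$$
Also by (12), the absolute values of the entries of $\xi$ and $\xi'$ sum to at most $4nRM=4nR^8$. By the triangle inequality, the three numbers in the lemma are bounded, in order, by
$$\Gamma\exp(-\mathrm{dist}(\log\pi_l,S_j)),\qquad j=1,2,3.$$
Here the distance to an empty set is infinite.

Since $\nu$ is regular, any two of the sets are at least $D-\log M=2\log(\Gamma/\eta)$ apart. So $\log\pi_l$ has distance at least $\log(\Gamma/\eta)$ from two of them. If $l>m$, then $\log\pi_l\in S_3$, and these two are $S_1$ and $S_2$. ■

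**Lemma 4** *Let $\ell_j=\log\bar s(q^*,\nu_j)$. If every scale in $[\nu_k,\nu_{k-2}]$ is regular, then*
$$\|\ell_k-2\ell_{k-1}+\ell_{k-2}\|\le1/200 .$$

**Proof:** Take $q=q^*$, $p=\bar s(q^*,\nu)$ and $N=1$. Then $d=0$, and $\xi'=-\xi$ by (11). Write $z,s,y$ for $\bar z,\bar s,\bar y$, and let a dot denote differentiation with respect to $\log\nu$. From (4),
$$\dot s/s+\dot y/y=2e,\qquad \dot z+A^T\dot y=0 .$$
The vector $(\dot s/s,\dot z/\nu)$ lies in $U$, the vector $(\dot y/y,A^T\dot y/\nu)$ lies in $U^\perp$, and their sum is $(2e,0)$. Hence $\dot s_l/s_l=2(\Pi(e,0))_l$ for $l\le m$.

Apply $\Pi$ to the second vector in (14), $\Pi'$ to the first, and $\Pi$ to their sum. This gives three expressions for the same number:
$$\frac{\dot s_l}{s_l}=2(\Pi\alpha')_l-2(\Pi\xi')_l=2-2(\Pi'\alpha)_l+2(\Pi'\xi)_l=1-(\Pi'\alpha)_l+(\Pi\alpha')_l .$$
By Lemma 3, $\dot s_l/s_l$ lies within $4\eta$ of $0$, $2$ or $1$. By continuity, this integer is the same throughout $[\nu_k,\nu_{k-2}]$. Each entry of the second difference is therefore at most $8\eta\log(1/\rho)\le8\eta$ in absolute value. Finally, $8\eta\sqrt m<1/200$. ■

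The next lemma shows that, at a regular scale, Steps 2 and 3 together are almost as good as an exact projection.

**Lemma 5** *If $k\ge1$ and $\nu_k$ is regular, then $\delta_k\ge-\nu_k^2/(2R^4)$.*

**Proof:** Drop the index $k$ and take $N=M$. By Lemma 2, both (12) and Lemma 3 apply. Let $C=(I+M^2\nu^2Q)^{-1}$, so that $0\preceq C\preceq I$. For $a\in R^m$, the normal equations give
$$(15)\qquad \Pi(a,0)=(P^{-1}A\zeta,\ -\zeta/(M\nu)),\qquad \zeta=M^2\nu^2CA^TP^{-1}a .$$

We first estimate the step length. For $a=e+d$ we have $\zeta=h$, so
$$s_l(z+h)/p_l=(\Pi'(e+d,0))_l\qquad(l\le m).$$

*Case 1:* $|(\Pi'\alpha)_l|\le\eta$. By (14) and (12),
$$s_l(z+h)/p_l=(\Pi'\alpha-\Pi'\xi)_l\ge-\eta-\|\xi\|\ge-3R/M .$$

*Case 2:* $|(\Pi'\alpha)_l|>\eta$. By Lemma 3 and (14), $|(\Pi(e-d,0))_l|\le2\eta$. Hence
$$s_l(z+h)/p_l=1+d_l-(\Pi(e-d,0))_l-2(\Pi(d,0))_l\ge0.7-2\eta>0 .$$

Since $s_l(z)/p_l\ge0.9$, every step length up to $1-6R/M$ is feasible. Therefore
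$$(16)\qquad 1-t\le6R/M\qquad\text{or}\qquad t\|h\|=\sqrt m\,\nu .$$

Next we estimate the direction. Substituting $s(z)=s^*-Au$ in (10) gives
$$u+h=Cu+v,\qquad v=M^2\nu^2CA^TP^{-1}(s^*/p).$$
By (15), $v$ is $-M\nu$ times the last block of $\Pi\alpha$. That block is the negative of the last block of $\Pi'\alpha$. Lemma 3 thus yields
$$\|v\|\le M\nu\sqrt n\,\eta\le\nu/M .$$
Similarly, $Cw$ is $-\nu/M$ times the last block of $\Pi(e-d,0)-\Pi\alpha'$. Hence
$$\|Cw\|\le(\sqrt m+0.1+\sqrt n\,\eta)\,\nu/M\le R\nu/M .$$
These bounds and (12) give
$$w^T(u+h)=(Cw)^Tu+w^Tv\ge-(2R^2+2R)\nu^2/M$$
and
$$-h^T(u+h)=u^T(I-C)Cu+v^T(I-2C)u-\|v\|^2\ge-(2R+1)\nu^2/M .$$

Now rewrite (13) as
$$\delta=(1-t)(u^Tw+t\|h\|^2)+t\,(w-h)^T(u+h).$$
The second term is at least $-3R^2\nu^2/M$. By (11), the first term is nonnegative if $t\|h\|=\sqrt m\,\nu$. Otherwise, by (16), it is at least $-6mR\nu^2/M$. Since $R\ge32\sqrt m$, we have $6mR+3R^2\le R^3/2$. As $M=R^7$, the lemma follows. ■

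**Theorem 1** *Suppose that $\mathrm{int}(K)\ne\emptyset$ and that (1) holds. Under either rule, for any $\rho\in(\lambda,1)$ and any interior starting point, the scheme of Section 3 has the following properties. All implied constants are absolute.*

(a) *Each iteration evaluates $f$ once. All iterates lie in $K$, and*
$$\|x^k-x^*\|\le8\tau\sqrt m\,\nu_0\,\rho^k .$$

(b) *The number of exceptional iterations in the whole infinite run is at most*
$$T=O\big(\tau\,mn\log((m+n)\chi\tau)\big).$$

(c) *The number of linear systems solved in the first $k$ iterations is at most*
$$2k+O\big(\sqrt m\,\min\{k,T\}\log(m\tau)\big)+O\big(\sqrt m\log(2+m\nu_0/\Delta_0)\big).$$

**Proof:** Part (a) follows from the construction and Lemma 2.

For (b), call an index $j\ge1$ *good* if every scale in $[\nu_j,4\nu_j]$ is regular. Let $\varphi_j=\Phi_j/\nu_j^2$. Lemma 2 gives $\varphi_j\le R^2/16$ for every $j$. For good $j$, Lemmas 1 and 5 give
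$$\varphi_j\le(1-1/\tau)\varphi_{j-1}+R^{-4}.$$
Let $J=\lceil5\tau\log R\rceil$, and suppose that $k-J-2,\dots,k$ are all good. For $j\in\{k-2,k-1,k\}$, at least $J$ applications of this inequality yield
$$\varphi_{j-1}\le\frac{R^2}{16}R^{-5}+\tau R^{-4}\le\frac1{8R^3}\le2^{-18}.$$
Hence $\|q^j-q^*\|\le4\sqrt{\varphi_{j-1}}\,\nu_j<\nu_j/100$ for these three indices. By Proposition 1(b) and (c),
$$\|\log\bar s(q^k,\nu_k)-\ell_k\|\le\frac1{200},\qquad \|\log s(z^j)-\ell_j\|\le\frac1{50}+\frac1{200}=\frac1{40}\quad(j=k-2,k-1).$$
Together with Lemma 4, this shows that the vector (9) satisfies
$$\|\log p-\log\bar s(q^k,\nu_k)\|\le\frac3{40}+\frac1{200}+\frac1{200}<0.09 .$$
By Proposition 1(a), iteration $k$ is not exceptional.

Since $\log(1/\rho)\ge1/\tau$, each critical number prevents at most $\tau(2D+2)+1$ consecutive indices from being good. An exceptional index lies in such an interval, or among the $J+2$ indices following it, or among the first $J+2$ indices. The number of exceptional iterations is therefore at most
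$$(m+1)(n+1)\big(\tau(2D+2)+J+3\big).$$
This proves (b).

For (c), each iteration solves at most two systems outside restoration. For $k\ge2$, Lemma 2 gives $\|q^k-q^{k-1}\|\le3R\nu_k$. By (7), a restoration then solves $O(\sqrt m\log R)$ systems. In the first iteration $\|q^1-x^0\|=\gamma\sigma\nu_0\le2\nu_0$, because $\gamma\sigma\le1+\lambda$ under either rule. Applying (7) once more gives the last term. ■

**Corollary 1** *Under the assumptions of Theorem 1, use the extrapolated rule with $\rho=\sqrt\lambda$, and let $0<\varepsilon\le1/2$. Then $\|x^k-x^*\|\le\varepsilon\nu_0$ after $k=O(\kappa\log(m\kappa/\varepsilon))$ evaluations of $f$. The number of linear systems is at most $2k$ plus*
$$O\big(\kappa\,m^{3/2}n\log^2((m+n)\chi\kappa)+\sqrt m\log(2+m\nu_0/\Delta_0)\big),$$
*which does not depend on $\varepsilon$.*

**Proof:** Here $\tau=1/(1-\beta^{1/4})\le4/(1-\beta)=8\kappa+4$. Apply Theorem 1. ■

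## 5. Examples

Both examples satisfy the assumptions of [2], so Theorem 1 applies to them. The first shows that iteration (2) need not converge linearly, however small $\gamma$ is.

**Example 1** *Let $K=[0,1]^2\times[-1,1]$ and*
$$f(x)=(1+x_1,\ 2x_2-x_3,\ x_3-x_2),$$
*so that $x^*=0$. Let $0<\gamma\le1/2$, and let $x^0$ be an interior point with $x_2^0<x_3^0<2x_2^0$. Then the method of [2] satisfies $\liminf_k k^2\|x^k\|>0$.*

**Proof:** We drop the index $k$ and mark the next iterate by $+$. The matrix $Q=Q_k$ is diagonal. In either branch of the method, $x_i^+=x_i-\gamma_if_i$ with $0<\gamma_i\le\gamma$. Hence
$$f_2^+=(1-2\gamma_2)f_2+\gamma_3f_3,\qquad f_3^+=(1-\gamma_3)f_3+\gamma_2f_2 .$$
So $f_2$ and $f_3$ stay positive, and their sum is $x_2$. The coordinates $x_1$ and $x_2$ decrease, with $x_2^+\ge x_2/2$, and $f_3^+\ge f_3/2$.

We may assume $x_1,x_2\to0$, as the claim is otherwise clear. Then $x_3\to0$, and eventually $x_1-\gamma f_1<0$, so (2) is used. Thus
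$$\gamma_i=\frac{\gamma}{1+\gamma aQ_{ii}},\qquad a^2=\sum_i\frac{f_i^2}{Q_{ii}},\qquad x_1^2Q_{11}\to1,\quad x_2^2Q_{22}\to1,\quad Q_{33}\to2 .$$
Put $c=x_2^2+f_3$, so that $c^+\ge c/4$. We have
$$(1-o(1))x_1\le a\le(1+o(1))x_1+c,\qquad x_1-x_1^+=(1+o(1))x_1^2/a .$$
Hence $x_1^+\le c+o(x_1)$. It follows that $x_1/c$ is bounded, and so $a=O(c)$.

If $f_3\ge x_2^{3/2}$, then $f_3^+\ge x_2^{3/2}/2$. Otherwise, for large $k$, we have $c\le2x_2^{3/2}$ and $f_2\ge x_2/2$. Then $\gamma_2=\Omega(x_2^{1/2})$, and $f_3^+\ge\gamma_2f_2=\Omega(x_2^{3/2})$.

Consequently $a\ge f_3/\sqrt{Q_{33}}=\Omega(x_2^{3/2})$ for all large $k$, and
$$x_2-x_2^+\le\frac{f_2}{aQ_{22}}=O(x_2^{3/2}).$$
The increments of $x_2^{-1/2}$ are therefore bounded, which proves the claim. ■

The second example shows that steps confined to ellipsoids centered at the current point, with a fixed radius below one, cannot have a rate independent of $K$.

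**Example 2** *Let $K=[0,1]^n$ and $f_i(x)=1+x_i$, so that $\kappa=1$ and $x^*=0$. Fix $r\in(0,1)$. Every interior sequence with $x^{k+1}\in E(s(x^k),r)$ for all $k$ satisfies*
$$\|x^k\|\ge\Big(\prod_ix_i^0\Big)^{1/n}\exp\Big(-\frac{rk}{(1-r)\sqrt n}\Big).$$

**Proof:** The relative changes of the coordinates in one step form a vector of norm at most $r$. So $\sum_i\log x_i$ decreases by at most $\sqrt n\,r/(1-r)$ per step. The norm of $x^k$ is at least the geometric mean of its coordinates. ■

Such a sequence needs at least order $\sqrt n\log(1/\varepsilon)$ steps as $\varepsilon\to0$. In Corollary 1, the coefficient of $\log(1/\varepsilon)$ for this problem is an absolute constant.

## 6. Practical remarks

The scheme needs $\sigma$, the parameters of the chosen rule, and an interior point. It does not need $\chi$, the critical numbers, the active set, or derivatives of $f$. If $A$ is totally unimodular, then $\chi\le m+n$, and the number of exceptional iterations is bounded by a polynomial in $m$, $n$ and $\tau$ alone.

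The results count linear systems in exact arithmetic. The constants, especially $M$, were chosen to keep the proofs short, and we have made no numerical experiments. The bound $T$ is large, so the guaranteed saving over path following at every iteration concerns high accuracy. We do not claim that its dependence on $m$, $n$ or $\tau$ is best possible.
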